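# Sharp Reductions Between Spiked Matrix Models via Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when one rank-one spiked matrix model can be transformed into another without knowledge of the spike. Our results hold below the spectral threshold and cover the spiked Wigner model, the spiked covariance model, and additive models with non-Gaussian rotationally invariant noise. Each model has an *overlap profile*, a distribution on $(0,\infty)$ that records how the spike is spread over the eigenvectors. If one profile strictly majorizes another, there is a polynomial-time reduction that keeps the spike and transfers every high-probability guarantee. If majorization fails, no such reduction exists at any running time. As a consequence, for every prior, computational optimality of the PCA threshold in the Wigner model implies its optimality in the positively spiked covariance model at every aspect ratio. No spike-preserving reduction retains the threshold in the opposite direction. Our reduction moves the eigenvectors by an anisotropic Brownian motion on the orthogonal group. This changes all $d$ overlap variances at a cost of $O(1)$ in relative entropy.

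## 1 Introduction

Spiked matrix models are the standard setting for studying the limits of principal component analysis (PCA). A unit vector $x\in\mathbb R^d$ is hidden in a random matrix, and the goal is to detect or estimate it. In the spiked Wigner model one observes $\lambda xx^\top$ plus symmetric Gaussian noise. In the spiked covariance model one observes $n$ samples from $N(0,I+\theta xx^\top)$, and the corresponding signal strength is $\lambda=|\theta|\sqrt{n/d}$. In both, an extreme eigenvalue reveals the spike once $\lambda>1$ [1, 2, 6]. For many priors on $x$, it is conjectured that no polynomial-time test has vanishing error at any $\lambda<1$. These conjectures are made one model at a time, each with its own evidence [3, 18].

Average-case reductions are the natural way to relate them. Several works reduce to the covariance model [9, 10, 11], and Bresler and Harbuzova [12] reduce from it to the Wigner model, as part of a program to classify statistical problems by reducibility. These results do not track constant factors in the signal strength. Losing a constant factor, however, destroys a statement about the threshold $\lambda=1$. This leaves two questions open. Does the optimality of PCA in one model imply its optimality in another? More generally, for exactly which parameters does a reduction exist?

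To see the difficulty, suppose we keep the eigenvectors $u_i$ of the input and attach eigenvalues drawn from the target model. This handles the null distribution. Under the planted distribution, the overlaps $\sqrt d\,\langle u_i,x\rangle$ behave like independent Gaussians whose variances depend on the model. When $n$ is proportional to $d$, typical variances in the two models differ by a constant. A reduction must correct all of them without knowing $x$, and without creating detectable dependence among the overlaps.

**Our contributions.** We show that reducibility is governed by majorization of these variances (Theorem 2.4). Strict majorization gives a polynomial-time reduction, and majorization is necessary for any reduction. For the Wigner model and covariance models with $n\ge d$, the criterion is the inclusion of two explicit intervals (Corollary 2.5). At the threshold, the models form a chain: negatively spiked covariance, then Wigner, then positively spiked covariance in order of increasing $d/n$. Optimality of PCA propagates along this chain for every prior (Corollary 2.6).

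The proof has three main ingredients.

(i) We turn a majorization relation into a flow in which each pair of coordinates exchanges only $O(1/d)$ variance.

(ii) We realize this flow by a Brownian motion on the orthogonal group. Its entropy production is controlled by covariances of squared coordinates, and these obey a maximum principle.

(iii) We use integration by parts on the sphere to identify the law of the overlaps up to contiguity, including for non-Gaussian noise.

## 2 Results

### 2.1 Problem setup and overlap profiles

All limits are as $d\to\infty$. A *spiked model* consists of a null law $\mathbb P_0$ and planted laws $\mathbb P_x$, $x\in\mathbb S^{d-1}$, on real symmetric $d\times d$ matrices. For every orthogonal $O$, the map $Y\mapsto OYO^\top$ must preserve $\mathbb P_0$ and send $\mathbb P_x$ to $\mathbb P_{Ox}$.

We write $\mathbb P\triangleleft\mathbb Q$ for contiguity: $\mathbb Q(E_d)\to0$ implies $\mathbb P(E_d)\to0$. Contiguity is transitive and is preserved by Markov kernels. It holds if $d\mathbb P/d\mathbb Q$ is tight under $\mathbb P$, if $D_{\rm KL}(\mathbb P\|\mathbb Q)=O(1)$, or if the total variation (TV) distance tends to zero.

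**Definition 2.1 (Reduction).** A reduction from $\mathbb P$ to $\mathbb Q$ is a sequence of Markov kernels $\mathsf T$, not depending on the spike, such that $\mathsf T\mathbb P_0\triangleleft\mathbb Q_0$ and $\mathsf T\mathbb P_x\triangleleft\mathbb Q_x$ for every sequence of unit vectors $x$.

Suppose a test or estimator succeeds in $\mathbb Q$ with probability $1-o(1)$ when $x$ is drawn from some prior. Then its composition with $\mathsf T$ does so in $\mathbb P$, for the same prior. Indeed, by Markov's inequality its failure probability is uniformly $o(1)$ on a set of spikes of prior mass $1-o(1)$. We then apply the definition to a nearly worst sequence in that set.

Write $Y=U\,\mathrm{diag}(y)\,U^\top$, where the eigenbasis $U$ is chosen uniformly among all valid ones. The *overlap vector* is $z=U^\top x$. The law of $(y,z)$ under $\mathbb P_x$ does not depend on $x$. For $p\in(0,\infty)^d$, let $\mathrm{AG}(p)$ be the angular Gaussian law, that is, the law of $g/\|g\|$ for $g\sim N(0,\mathrm{diag}(p))$.

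**Definition 2.2 (Overlap profile).** Let $\mu$ be a probability measure with compact support in $(0,\infty)$. A model is *regular with profile $\mu$* if there are efficiently computable functions $h=h_d>0$ such that the numbers
$$p_i=\frac{h(y_i)}{d^{-1}\sum_jh(y_j)}$$
satisfy the following under the planted law.

- **(R1)** In probability, the empirical law of $p$ converges weakly to $\mu$, and $\min_i p_i$ and $\max_i p_i$ converge to the extreme points of $\operatorname{supp}\mu$.
- **(R2)** The law of $(y,z)$ is mutually contiguous with the law obtained by redrawing $z$ from $\mathrm{AG}(p)$ given $y$.
- **(R3)** The planted law of $y$ is contiguous to the null law of $y$.

Profiles have mean one. We list eigenvalues so that $p_1\ge\dots\ge p_d$, breaking ties by the value of $y_i$.

**Wigner and covariance models.** For $s>-1$ and $\lambda\in(0,1)$ we define a model $\mathrm{Spk}(s,\lambda)$. If $s=0$, then $Y=\lambda xx^\top+W$, where $W$ has density proportional to $\exp(-d\operatorname{tr}W^2/4)$.

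If $s\ne0$, let $d/n\to s^2$, $s_d=\operatorname{sign}(s)\sqrt{d/n}$ and $\theta=s_d\lambda$. Let $X\in\mathbb R^{n\times d}$ have independent rows from $N(0,I+\theta xx^\top)$, and set
$$Y=\frac{X^\top X/n-(1+s_d^2)I}{s_d}.$$
Observing $Y$ is equivalent to observing $X$: one takes any $n\times d$ matrix with the correct Gram matrix and multiplies it on the left by a Haar orthogonal matrix. The null laws omit the spike. The limiting spectral law of $Y$ is
$$\rho_s(dy)=\frac{\sqrt{4-y^2}}{2\pi(1+s^2+sy)}\mathbf 1_{|y|<2}\,dy,$$
together with an atom of mass $1-s^{-2}$ at $-s-1/s$ when $s>1$.

**Structured noise.** Let $V$ be a polynomial with $\inf V''>0$. In the model $\mathrm{Rot}(V,\lambda)$, of the type studied in [4, 5], we observe $Y=\lambda xx^\top+W$, where $W$ has density proportional to $\exp(-\frac d2\operatorname{tr}V(W))$. Let $\rho_V$ be the limiting spectral law of $W$, let $[e_-,e_+]$ be its support, and put $G(w)=\int(w-y)^{-1}\rho_V(dy)$. We take $0<\lambda<1/G(e_+)$, which is the range below the spectral threshold.

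**Proposition 2.3 (Profiles of the models).** These models are regular. The profile $\mu_{s,\lambda}$ of $\mathrm{Spk}(s,\lambda)$ is the law of
$$h_{s,\lambda}(y)=\frac{1+s\lambda}{1+\lambda^2-\lambda y},\qquad y\sim\rho_s.$$
The profile of $\mathrm{Rot}(V,\lambda)$ is the law of $|1-\lambda G(y+i0)|^{-2}$ for $y\sim\rho_V$.

### 2.2 Characterization of reducibility

Let $H_\mu(t)=\int(r-t)_+\,\mu(dr)$. For measures of mean one, $\mu$ *majorizes* $\nu$ if $H_\mu\ge H_\nu$ everywhere. It does so *strictly* if, in addition, $H_\mu>H_\nu$ on the closed convex hull of $\operatorname{supp}\nu$. We measure running time in real arithmetic, with elementary functions and Gaussian sampling.

**Theorem 2.4 (Reducibility and majorization).** Let $\mathbb P$ and $\mathbb Q$ be regular models with profiles $\mu$ and $\nu$.

1. If $\mu$ strictly majorizes $\nu$, then Algorithm 1 is a reduction from $\mathbb P$ to $\mathbb Q$. It uses one sample from $\mathbb Q_{e_1}$, two eigendecompositions, and $O(d^4\log^4d)$ further operations.
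2. If there is a reduction from $\mathbb P$ to $\mathbb Q$, of any running time, then $\mu$ majorizes $\nu$.

Here $e_1$ is the first coordinate vector. The sample is only needed up to TV error $o(1)$, so for $\mathrm{Rot}(V,\lambda)$ it can be produced in polynomial time by log-concave sampling [19].

The profiles in Proposition 2.3 are nondegenerate, and their supports shrink to $\{1\}$ as $\lambda\to0$. Hence each of these models reduces to every other family at some constant signal strength. In particular, there are reductions in both directions between Gaussian and structured noise.

### 2.3 Sharp thresholds for Wigner and covariance models

**Corollary 2.5 (Explicit criterion).** Let $s,s'\in(-1,1]$, and put
$$I(s,\lambda)=\left[\frac{1+s\lambda}{(1+\lambda)^2},\ \frac{1+s\lambda}{(1-\lambda)^2}\right].$$
If $I(s',\lambda')$ lies in the interior of $I(s,\lambda)$, then $\mathrm{Spk}(s,\lambda)$ reduces to $\mathrm{Spk}(s',\lambda')$ in polynomial time. If $I(s',\lambda')\not\subseteq I(s,\lambda)$, there is no reduction.

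For example, the positively spiked covariance model with $n=d$ reduces to the Wigner model for every $\lambda'<\sqrt{1+\lambda}-1$, and for no $\lambda'$ above this value.

**Corollary 2.6 (Threshold-preserving reductions).** Let $-1<s<s'<\infty$.

1. For every $\lambda'<1$ there is $\lambda<1$ such that $\mathrm{Spk}(s,\lambda)$ reduces to $\mathrm{Spk}(s',\lambda')$ in polynomial time.
2. For all $\lambda<1$ close enough to $1$, there is no $\lambda'<1$ for which $\mathrm{Spk}(s',\lambda')$ reduces to $\mathrm{Spk}(s,\lambda)$.

Fix any prior, and say that *PCA is optimal at $s$* if no polynomial-time test has vanishing error in $\mathrm{Spk}(s,\lambda)$ for any $\lambda<1$. By part 1, **if PCA is optimal at $s$, then it is optimal at every $s'>s$.** The same implication holds for estimators that achieve constant overlap with high probability. It also holds for algorithms of unrestricted running time.

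**Comparison with prior work.** Bresler and Harbuzova [12] prove equivalence of the sparse Wigner and covariance models on parts of the parameter space, including $n\gg d^3$, at a resolution that ignores $d^{o(1)}$ factors. Perry, Wein, Bandeira and Moitra [21, Corollary 5.9] obtain an information-theoretic analogue of our implication from $s=0$ to $s'>0$. It applies to priors covered by their second-moment method and involves no reduction. To our knowledge, neither a threshold-preserving reduction between these models at fixed $d/n>0$ nor a criterion for reducibility was known.

**Scope.** The reductions in [9, 12] have vanishing TV error. Ours give contiguity, which transfers high-probability guarantees but not exact error probabilities. Our impossibility statements concern reductions that keep every spike, so they do not exclude reductions tailored to one prior. We do not decide the boundary case in which majorization holds but is not strict.

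Section 4 outlines the proof of Theorem 2.4, and Section 5 gives the details. Proposition 2.3 and the corollaries are proved in Appendices A and B.

## 3 Derivation of the reduction

Bandeira, Kunisky and Wein [3] combine eigenvectors obtained from a Wishart instance with fresh Wigner eigenvalues. We also draw fresh eigenvalues, but we first replace $U$ by $UR^\top$ for a random orthogonal matrix $R$. This sends $z$ to $Rz$ and requires no knowledge of $x$. Given the variance vectors $p$ and $q$ of the source and the target, we want $R$ to send $\mathrm{AG}(p)$ close to $\mathrm{AG}(q)$.

**Lifting to Euclidean space.** Rotations commute with the projection $g\mapsto g/\|g\|$. It therefore suffices to send $N(0,\mathrm{diag}(p))$ close to $N(0,\mathrm{diag}(q))$. Mangoubi, He and Vishnoi [20] use such Gaussian lifts to construct diffusion models on the sphere and the orthogonal group. They also pass from coupling error to TV error by comparing Gaussians, as we do in Lemma 5.4.

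**A Brownian rotation.** Let $A_t$ be antisymmetric with $dA_{ij}=\sqrt{c_{ij}(t)}\,dB_{ij}$ for $i<j$. Here the $B_{ij}$ are independent Brownian motions, and $c_{ij}=c_{ji}\ge0$ are deterministic rates with $c_{ii}=0$. The Stratonovich equation
$$dR_t=(\circ\,dA_t)R_t,\qquad R_0=I,$$
has an orthogonal solution. The process $g_t=R_tg_0$ has generator
$$\mathcal L_t=\frac12\sum_{i<j}c_{ij}(t)X_{ij}^2,\qquad X_{ij}=g_i\partial_j-g_j\partial_i.$$
Since $\frac12X_{ij}^2g_i^2=g_j^2-g_i^2$, the second moments $v_i=\mathbb E g_i^2$ satisfy
$$\dot v_i=\sum_jc_{ij}(v_j-v_i).\tag{1}$$

**Choosing the rates.** Let $\delta=p-q$, with positive and negative parts $\delta^\pm$, and let $F_m=\sum_{i\le m}\delta_i$. Then $F_d=0$. Suppose that $F_m>0$ for $1\le m<d$. We treat $F_m$ as a load carried from index $m$ to index $m+1$. Index $l$ adds $\delta_l^+$ to the load, or removes $\delta_l^-$ proportionally from all earlier contributions. The amount moved from $i$ to $j>i$ is
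$$J_{ij}=\delta_i^+\Big(\prod_{i<l<j}r_l\Big)(1-r_j),\qquad r_l=1-\frac{\delta_l^-}{F_{l-1}}=\frac{\min(F_{l-1},F_l)}{F_{l-1}}.\tag{2}$$
We set
$$v(t)=q+e^{-t}\delta,\qquad c_{ij}(t)=\frac{e^{-t}J_{ij}}{v_i(t)-v_j(t)}\quad(i<j),\tag{3}$$
with $c_{ij}=0$ when $J_{ij}=0$. When $J_{ij}>0$, the rate has the explicit antiderivative $-\frac{J_{ij}}{\delta_i-\delta_j}\log(v_i-v_j)$.

**Algorithm 1 (Reduction from $\mathbb P$ to $\mathbb Q$).** The input is a symmetric matrix $Y$.

1. Compute $Y=U\,\mathrm{diag}(y)\,U^\top$ with a uniformly random eigenbasis, and the vector $p$ of Definition 2.2.
2. Draw an independent matrix from $\mathbb Q_{e_1}$. Compute its eigenvalues $y'$ and the corresponding vector $q$.
3. If $F_m\le0$ for some $1\le m<d$, set $\widetilde R=I$ and go to step 6.
4. Split $[0,\log d]$ into $N=\lceil d\log^4d\rceil$ equal intervals. Sample the Gaussian increments $A^{(1)},\dots,A^{(N)}$ of $A_t$, using the rates (3).
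5. Set $\widetilde R=\widetilde R^{(N)}\cdots\widetilde R^{(1)}$, where $\widetilde R^{(l)}=(I-A^{(l)}/2)^{-1}(I+A^{(l)}/2)$.
6. Output $Y'=U'\,\mathrm{diag}(y')\,U'^\top$, where $U'=U\widetilde R^\top$.

## 4 Overview of the proof of Theorem 2.4

Majorization is the condition for a matrix with spectrum $p$ to have diagonal $q$ [14]. Matching the diagonal with one fixed rotation is not enough, since the off-diagonal covariances then cost $\Omega(d)$ in relative entropy. We show that averaging over the Brownian rotation lowers this cost to $O(1)$.

**Step 1: Spreading the flow.** Under strict majorization, each contribution to the load passes through a point where the load is $\Omega(d)$. This gives $J_{ij}=O(1/d)$ (Lemma 5.1).

**Step 2: Bounding correlations.** The covariances of $g_i^2$ and $g_j^2$ solve a Markov evolution equation with a source of size $O(e^{-t}/d)$. They therefore stay $O(1/d)$ (Lemma 5.2).

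**Step 3: Bounding the entropy.** We compare $g_t$ with the product Gaussian of variances $v(t)$. The constant and linear terms in the entropy production cancel. What remains is a sum of $O(d^2)$ covariances, each with weight $O(e^{-t}/d)$ (Lemma 5.3).

**Step 4: Returning to matrices.** The discretization error vanishes (Lemma 5.4), and symmetry lifts contiguity from overlap vectors to matrices.

**Step 5: Necessity.** For a uniformly random spike, $H_\mu(t)$ bounds $x^\top\Pi x-t\operatorname{tr}\Pi/d$ for every projection $\Pi$ computed from the data. In the target model, a spectral projection attains $H_\nu(t)$.

## 5 Full proof of Theorem 2.4

Let $K\ge1$. Call $(p,q)$ *$K$-admissible* if $p,q\in[1/K,K]^d$ are nonincreasing with equal sums, and for some integer $1\le k\le d/2$,
$$\delta_i>0\ \ (i\le k),\qquad\delta_i<0\ \ (i>d-k),\qquad F_m\ge d/K\ \ (k\le m\le d-k).$$
These conditions imply $F_m>0$ for all $1\le m<d$. In Sections 5.1–5.4 we fix such a pair, put $T=\log d$, and take $g_0\sim N(0,\mathrm{diag}(p))$ independent of the rotations. Implicit constants depend only on $K$.

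### 5.1 Bounds on the rates

**Lemma 5.1.** The path $v(t)$ in (3) solves (1), and
$$0\le c_{ij}(t)\le\frac{K^2}d,\qquad c_{ij}(t)\,(v_i(t)-v_j(t))^2\le\frac{K^4e^{-t}}d.$$

*Proof.* Since $r_d=0$, telescoping in (2) gives $\sum_{j>i}J_{ij}=\delta_i^+$. The recursion $F_m=r_mF_{m-1}+\delta_m^+$ gives
$$F_m=\sum_{i\le m}\delta_i^+\prod_{i<l\le m}r_l.$$
Hence $\sum_{i<j}J_{ij}=F_{j-1}(1-r_j)=\delta_j^-$. It follows that
$$\sum_jc_{ij}(v_j-v_i)=e^{-t}(\delta_i^--\delta_i^+)=\dot v_i.$$

Suppose $J_{ij}>0$. Then $\delta_i>0>\delta_j$, so $i\le d-k$ and $j>k$. Thus $m=\max(i,k)$ lies in both $[i,j-1]$ and $[k,d-k]$. We have
$$J_{ij}=\delta_i^+\delta_j^-\,\frac{\prod_{l=i+1}^{j-1}\min(F_{l-1},F_l)}{\prod_{l=i}^{j-1}F_l}.$$
Bound each minimum by $F_{l-1}$ if $l\le m$, and by $F_l$ if $l>m$. This gives
$$J_{ij}\le\delta_i^+\delta_j^-/F_m\le K\delta_i^+\delta_j^-/d.$$
Finally, $v_i-v_j=q_i-q_j+e^{-t}(\delta_i^++\delta_j^-)$ lies in $[e^{-t}\delta_i^+,K]$. Both bounds follow. ∎

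### 5.2 Correlations between squared coordinates

The moment equations below are the two-particle case of the eigenvector moment flow of Bourgade and Yau [8]. They also appear in models of heat conduction [13].

**Lemma 5.2.** For all $t\ge0$, the coordinates of $g_t$ satisfy $\mathbb Eg_i^2=v_i(t)$ and
$$0\le\operatorname{Cov}(g_i^2,g_j^2)\le2K^4/d\qquad(i\ne j).$$

*Proof.* The first claim follows from uniqueness for (1). For the second, direct differentiation gives
$$\tfrac12X_{ij}^2(g_i^2g_j^2)=g_i^4+g_j^4-6g_i^2g_j^2,\qquad\tfrac12X_{ij}^2g_i^4=6g_i^2g_j^2-2g_i^4.$$
Put $M_{ij}=\mathbb Eg_i^2g_j^2$ for $i\ne j$, and $M_{ii}=\frac13\mathbb Eg_i^4$. Then $\dot M=\mathcal A_tM$, where
$$\begin{aligned}(\mathcal A_tM)_{ij}&=\sum_{l\ne i,j}\big[c_{il}(M_{lj}-M_{ij})+c_{jl}(M_{il}-M_{ij})\big]+3c_{ij}(M_{ii}+M_{jj}-2M_{ij}),\\(\mathcal A_tM)_{ii}&=2\sum_{l\ne i}c_{il}(M_{il}-M_{ii}).\end{aligned}$$
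This is the generator of a Markov chain on unordered pairs of indices, with repetition allowed. By (1), the difference $\phi_{ij}=M_{ij}-v_iv_j$ satisfies
$$\dot\phi_{ij}=(\mathcal A_t\phi)_{ij}+2c_{ij}(v_i-v_j)^2,\qquad\phi(0)=0.$$
Markov evolution preserves positivity and contracts the supremum norm. By Duhamel's formula and Lemma 5.1,
$$0\le\phi_{ij}(t)\le\int_0^t\frac{2K^4e^{-u}}d\,du\le\frac{2K^4}d.\qquad∎$$

### 5.3 A dimension-free entropy bound

We use Yau's relative entropy method [22].

**Lemma 5.3.** $D_{\rm KL}\big(\mathrm{Law}(g_T)\,\|\,N(0,\mathrm{diag}(q))\big)\le K^{12}$.

*Proof.* Let $f_t$ be the density of $g_t$, and let $\gamma_t$ be the density of $N(0,\mathrm{diag}(v(t)))$. The density $f_t$ is a mixture of centered Gaussians whose covariances have spectrum in $[1/K,K]$. It is therefore smooth and positive, it and its derivatives have Gaussian decay, and $\log f_t$ and $\nabla\log f_t$ grow polynomially. This justifies the differentiations and integrations by parts below.

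Each $X_{ij}$ is antisymmetric with respect to Lebesgue measure, so $\partial_tf_t=\mathcal L_tf_t$. Put $b_{ij}=1/v_i-1/v_j$ and $\ell_{ij}=X_{ij}\log\gamma_t=b_{ij}g_ig_j$. Then
$$\frac d{dt}D_{\rm KL}(f_t\|\gamma_t)=\frac12\sum_{i<j}c_{ij}\int\Big(-\frac{(X_{ij}f_t)^2}{f_t}+\ell_{ij}X_{ij}f_t\Big)-\mathbb E\,\partial_t\log\gamma_t.$$
Since $(X_{ij}f_t-\ell_{ij}f_t)^2\ge0$, the integrand is at most $\ell_{ij}^2f_t-\ell_{ij}X_{ij}f_t$. Integrating by parts once more,
$$\frac d{dt}D_{\rm KL}(f_t\|\gamma_t)\le\mathbb E\Big[\frac12\sum_{i<j}c_{ij}\big(\ell_{ij}^2+X_{ij}\ell_{ij}\big)-\partial_t\log\gamma_t\Big].\tag{4}$$

The term $\partial_t\log\gamma_t=\sum_i\dot v_i(g_i^2-v_i)/(2v_i^2)$ has mean zero by Lemma 5.2. Also $X_{ij}\ell_{ij}=b_{ij}(g_i^2-g_j^2)$ and $v_i-v_j=-b_{ij}v_iv_j$. Therefore
$$\mathbb E\big[\ell_{ij}^2+X_{ij}\ell_{ij}\big]=b_{ij}^2\big(\mathbb Eg_i^2g_j^2-v_iv_j\big)=b_{ij}^2\operatorname{Cov}(g_i^2,g_j^2).$$
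We have $b_{ij}^2\le K^4(v_i-v_j)^2$. By Lemmas 5.1 and 5.2, the right side of (4) is at most
$$\frac12\cdot\frac{d^2}2\cdot\frac{K^8e^{-t}}d\cdot\frac{2K^4}d=\frac{K^{12}e^{-t}}2.$$
Since $f_0=\gamma_0$, we obtain $D_{\rm KL}(f_T\|\gamma_T)\le K^{12}/2$.

Let $\gamma_\infty$ be the density of $N(0,\mathrm{diag}(q))$. The coordinates have the same second moments under $f_T$ and $\gamma_T$, so
$$D_{\rm KL}(f_T\|\gamma_\infty)=D_{\rm KL}(f_T\|\gamma_T)+D_{\rm KL}(\gamma_T\|\gamma_\infty).$$
Now $v(T)-q=\delta/d$, and $r-1-\log r\le(r-1)^2/r$ for $r>0$. The last term is thus at most $\sum_i\delta_i^2/(2d^2v_iq_i)\le K^4/(2d)$. ∎

### 5.4 Discretization of the rotation

**Lemma 5.4.** The laws of $R_Tg_0$ and $\widetilde Rg_0$ are at TV distance $O(1/\log d)$.

*Proof.* Let $\Delta=T/N$. Let $R^{(l)}$ be the solution of the SDE across the $l$th interval, started from $I$, so that $R_T=R^{(N)}\cdots R^{(1)}$. The pairs $(R^{(l)},\widetilde R^{(l)})$ are independent, and all these matrices are orthogonal.

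The Itô form of the SDE is $dR=dA\,R-\frac12\Gamma R\,dt$, where $\Gamma=\mathrm{diag}(\sum_jc_{ij})\preceq K^2I$. For adapted matrices $M_t$, the Itô isometry gives
$$\mathbb E\Big\|\int dA\,M\Big\|_F^2\le K^2\int\mathbb E\|M\|_F^2\,dt.$$
Within one interval, this first gives $\mathbb E\|R-I\|_F^2=O(d\Delta)$. Applying it again to
$$R^{(l)}-I-A^{(l)}=\int dA\,(R-I)-\frac12\int\Gamma R\,dt$$
shows that this matrix has mean squared Frobenius norm $O(d\Delta^2)$. Likewise,
$$\widetilde R^{(l)}-I-A^{(l)}=\tfrac12(I-A^{(l)}/2)^{-1}(A^{(l)})^2.$$
The inverse has norm at most one, and $\mathbb E\operatorname{tr}(A^{(l)})^4=O(d\Delta^2)$ by Wick's formula. Hence $\mathbb E\|R^{(l)}-\widetilde R^{(l)}\|_F^2=O(d\Delta^2)$.

Conjugation by a diagonal sign matrix preserves the law of $A$. So $\mathbb E[R^{(l)\top}\widetilde R^{(l)}]$ is diagonal, and in particular symmetric. It therefore equals $I-B$, where
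$$B=\tfrac12\mathbb E\big[(R^{(l)}-\widetilde R^{(l)})^\top(R^{(l)}-\widetilde R^{(l)})\big]\succeq0.$$
For fixed orthogonal matrices $O$ and $\widetilde O$, it follows that
$$\mathbb E\|R^{(l)}O-\widetilde R^{(l)}\widetilde O\|_F^2=\|O-\widetilde O\|_F^2+2\operatorname{tr}(O^\top B\widetilde O)\le\|O-\widetilde O\|_F^2+2\operatorname{tr}B.$$
By induction, $\mathbb E\|R_T-\widetilde R\|_F^2=O(Nd\Delta^2)=O(1/\log^2d)$.

Given the rotations, the two vectors are centered Gaussians. Their covariances have spectrum in $[1/K,K]$ and differ by $O(\|R_T-\widetilde R\|_F)$ in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality bound their TV distance by $O(\|R_T-\widetilde R\|_F)$. Taking expectations proves the lemma. ∎

### 5.5 Completing the proof of Theorem 2.4

**Admissibility.** Suppose that $\mu$ strictly majorizes $\nu$, and let $[t_-,t_+]$ be the convex hull of $\operatorname{supp}\nu$. Since $H_\mu(t_+)>0$ and $H_\mu(t_-)>1-t_-$, the measure $\mu$ has mass on both sides of this interval. By (R1), there is $\eta\in(0,1/4)$ such that, with probability $1-o(1)$, the first $\lceil\eta d\rceil$ entries of $\delta$ are positive and the last $\lceil\eta d\rceil$ are negative.

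Let $\Lambda_\mu(u)=\min_t(H_\mu(t)+ut)$. This is the integral over $[0,u]$ of the decreasing quantile function of $\mu$. We claim that $\Lambda_\mu(u)>\Lambda_\nu(u)$ for $0<u<1$. Let $t$ attain the minimum for $\mu$.

- If $t\in[t_-,t_+]$, the claim follows from $H_\mu(t)>H_\nu(t)$.
- If $t>t_+$, then $\Lambda_\mu(u)>ut_+\ge\Lambda_\nu(u)$.
- If $t<t_-$, then $\Lambda_\mu(u)\ge1-(1-u)t>1-(1-u)t_-\ge\Lambda_\nu(u)$.

By continuity, $\Lambda_\mu-\Lambda_\nu$ is bounded away from zero on $[\eta,1-\eta]$. By (R1), $F_m/d-(\Lambda_\mu-\Lambda_\nu)(m/d)\to0$ in probability, uniformly in $m$. Thus there is a constant $K$ such that $(p,q)$ is $K$-admissible with probability $1-o(1)$.

**The planted law.** Put $z'=U'^\top x=\widetilde Rz$. Consider the following four laws for $(y,y',z')$, all with the same marginal on $(y,y')$.

1. The law produced by the algorithm under $\mathbb P_x$.
2. The same, with $z$ redrawn from $\mathrm{AG}(p)$.
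3. The law in which $z'=g_T/\|g_T\|$ for admissible $(p,q)$, and $z'\sim\mathrm{AG}(q)$ otherwise.
4. The law in which $z'\sim\mathrm{AG}(q)$.

The first is contiguous to the second by (R2). The second and third are at TV distance $o(1)$ by Lemma 5.4. The third has relative entropy at most $K^{12}$ with respect to the fourth, by Lemma 5.3 and data processing. Now discard $y$ and apply (R2) for $\mathbb Q$. We conclude that the algorithm's law of $(y',z')$ is contiguous to the law of the eigenvalues and overlaps under $\mathbb Q_x$.

In both the algorithm and the target model, the law of $(y',U')$ is invariant under $U'\mapsto OU'$ for every orthogonal $O$ fixing $x$. These matrices act transitively on $\{U':U'^\top x=z'\}$. So in both cases $U'$ is uniform on that set given $(y',z')$, and $Y'$ is obtained from $(y',z')$ by the same Markov kernel. Hence $\mathsf T\mathbb P_x\triangleleft\mathbb Q_x$.

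**The null law.** Under $\mathbb P_0$, the matrix $U$ is Haar distributed and independent of $(y,y',\widetilde R)$. So $U'$ is Haar distributed and independent of $y'$. Condition (R3) for $\mathbb Q$ gives $\mathsf T\mathbb P_0\triangleleft\mathbb Q_0$.

Each of the $N$ steps costs $O(d^3)$ operations. This proves part 1.

**Necessity.** If $z\sim\mathrm{AG}(p)$, where $p$ is bounded and $\sum_ip_i=d$, then Chebyshev's inequality for Gaussian quadratic forms gives
$$z^\top Mz=d^{-1}\operatorname{tr}(M\,\mathrm{diag}(p))+O_P(d^{-1/2}),\tag{5}$$
uniformly over matrices $M$ of norm at most one that are independent of $z$.

Let $\mathsf T$ be any reduction, and fix $t$. Let $\Pi=\Pi(Y')$ project onto the eigenvectors of $Y'$ with $q_i>t$, and put
$$\Theta=x^\top\Pi x-t\operatorname{tr}\Pi/d.$$
By (R1), (R2) and (5), $\Theta\to H_\nu(t)$ in probability under $\mathbb Q_x$. The same then holds under $\mathsf T\mathbb P_x$ for every sequence $x$, and hence uniformly in $x$. In particular, it holds when $x$ is uniform on the sphere.

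For uniform $x$, the law of $(x,U,y)$ in the source model is invariant under $(x,U)\mapsto(Ox,OU)$. So $U$ is Haar distributed and independent of $(y,z)$. The projection $M=U^\top\Pi U$ depends only on $y$, $U$ and the randomness of $\mathsf T$. It is therefore independent of $z$ given $y$. By (R2), (5) and $0\le M_{ii}\le1$,
$$\Theta=\frac1d\sum_iM_{ii}(p_i-t)+o_P(1)\le\frac1d\sum_i(p_i-t)_++o_P(1)=H_\mu(t)+o_P(1).$$
Thus $H_\nu(t)\le H_\mu(t)$. This proves part 2. ∎

## 6 Conclusion and future work

Below the spectral threshold, a single distribution on the real line determines which regular spiked models reduce to one another, apart from boundary cases. Away from those cases, unlimited computation gives no additional reductions. The resulting order shows that the PCA conjecture for the Wigner model implies the corresponding conjecture for every positively spiked covariance model.

Three extensions remain open. Above the threshold, one eigenvector carries a constant fraction of the spike, and the angular Gaussian description must be modified. With several spikes of different strengths, one rotation must adjust several profiles at once. Finally, it would be useful to know when contiguity can be strengthened to vanishing TV error.

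## References

[1] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[2] J. Baik, J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

[3] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[4] J. Barbier, F. Camilli, M. Mondelli, M. Sáenz. Fundamental limits in structured principal component analysis and how to reach them. *PNAS*, 2023.

[5] J. Barbier, F. Camilli, Y. Xu, M. Mondelli. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. *Phys. Rev. Research*, 2025.

[6] F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

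[7] G. Borot, A. Guionnet. Asymptotic expansion of β matrix models in the one-cut regime. *Comm. Math. Phys.*, 2013.

[8] P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*, 2017.

[9] M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *COLT*, 2019.

[10] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[11] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[12] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802, 2025.

[13] C. Giardinà, J. Kurchan, F. Redig. Duality and exact correlations for a model of heat conduction. *J. Math. Phys.*, 2007.

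[14] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 1954.

[15] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.

[16] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 1963.

[17] J. Kent, A. Ganeiber, K. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.*, 2018.

[18] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[20] O. Mangoubi, N. He, N. Vishnoi. Efficient diffusion models for symmetric manifolds. arXiv:2505.21640, 2025.

[21] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

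[22] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.*, 1991.

## Appendix A: Regularity of the models (Proposition 2.3)

### A.1 A general criterion

When $\Phi$ below is linear, the overlap vector has a Bingham law. Angular Gaussians are used as envelopes for such laws in [17].

**Lemma A.1.** Suppose that
$$\frac{d\mathbb P_x}{d\mathbb P_0}(Y)=\kappa_d\exp\big(\tfrac d2\Phi(m)\big),\qquad m=(x^\top Y^kx)_{k=1}^r,$$
where $r$ is fixed and $\Phi=\Phi_d$ is a polynomial with bounded degree and coefficients. Assume the following.

(a) Under $\mathbb P_x$, $m=m^*+O_P(d^{-1/2})$ for a bounded deterministic sequence $m^*$.

(b) On a fixed compact interval $\mathcal I$, the polynomial
$$D(y)=1+\sum_{k=1}^r\partial_k\Phi(m^*)(m_k^*-y^k)$$
is bounded below by a positive constant.

(c) There is a coupling of $Y\sim\mathbb P_x$ and $Y^\circ\sim\mathbb P_0$ with $\operatorname{rank}(Y-Y^\circ)\le2$, and both spectra lie in $\mathcal I$ with probability $1-o(1)$.

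Let $h=1/D$ on $\mathcal I$, and $h=1$ elsewhere. Then (R2) and (R3) hold, and $d^{-1}\sum_ih(y_i)\to1$ in probability.

*Proof.* We work on the event that the spectra lie in $\mathcal I$. Set $m_0=m_0^*=1$, and note that $m_k=\sum_iy_i^kz_i^2$.

**Step 1: Comparing densities.** Under the null law, $z$ is uniform and independent of $y$. So under $\mathbb P_x$, the conditional law $B_y$ of $z$ has density proportional to $e^{d\Phi(m)/2}$. Let $L(y)$ be the likelihood ratio of the planted law of $y$ to its null law.

With respect to the uniform measure, $\mathrm{AG}(p)$ has density $\prod_iD(y_i)^{1/2}\,u^{-d/2}$, where
$$u=\sum_iD(y_i)z_i^2=1-\nabla\Phi(m^*)\cdot(m-m^*).$$
Define $\Xi=\frac d2(\Phi(m)-\Phi(m^*)+\log u)$ and $Z(y)=\mathbb E_{\mathrm{AG}(p)}e^\Xi$. Then
$$\frac{dB_y}{d\,\mathrm{AG}(p)}=\frac{e^\Xi}{Z(y)},\qquad L(y)=\kappa_d\,e^{d\Phi(m^*)/2}\,Z(y)\prod_ih(y_i)^{1/2}.\tag{6}$$
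The linear terms in $\Xi$ cancel, and $u$ is bounded below. Hence $|\Xi|\le Cd\|m-m^*\|^2$. By (a), $\Xi$ is tight under the planted law.

**Step 2: Integration by parts.** Fix $0\le k\le r$. Let $M=\mathrm{diag}(y_i^kh(y_i))$, and consider the tangent field $w(z)=Mz-(z^\top Mz)z$. Its divergence on the sphere is $\operatorname{tr}M-d\,z^\top Mz$. Put $\mathcal S=\operatorname{div}w+w\cdot\nabla(\frac d2\Phi(m))$. Expanding the gradient gives
$$\frac{\mathcal S}d=\frac{\operatorname{tr}M}d-\sum_iM_{ii}z_i^2\Big(1+\sum_j\partial_j\Phi(m)(m_j-y_i^j)\Big)=\frac{\operatorname{tr}M}d-m_k+O(\|m-m^*\|).$$
The divergence theorem gives $\mathbb E_{B_y}\mathcal S^2=-\mathbb E_{B_y}[w\cdot\nabla\mathcal S]$. This is $O(d)$, since $\mathcal S/d$ is a polynomial with bounded degree and coefficients in boundedly many quadratic forms of bounded norm. With (a), we obtain
$$\varepsilon(y):=\max_{0\le k\le r}\Big|\frac1d\sum_iy_i^kh(y_i)-m_k^*\Big|=O_P(d^{-1/2}).$$
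The case $k=0$ proves the last assertion of the lemma.

**Step 3: Proof of (R2).** Under $\mathrm{AG}(p)$ we may write
$$m_k-m_k^*=\frac{\sum_i(y_i^k-m_k^*)h(y_i)\omega_i^2}{\sum_ih(y_i)\omega_i^2},$$
with $\omega$ uniform on the sphere. The denominator is bounded below. The numerator has mean $O(\varepsilon(y))$ and variance $O(1/d)$. Together with Jensen's inequality, this gives, for every $y\in\mathcal I^d$,
$$-\log Z(y)\le\mathbb E_{\mathrm{AG}(p)}|\Xi|\le C\big(1+d\,\varepsilon(y)^2\big).\tag{7}$$
In the other direction, $1/Z(y)=\mathbb E_{B_y}e^{-\Xi}\ge e^{-b}B_y(\Xi\le b)$ for every $b$. Tightness of $\Xi$ therefore bounds $\log Z(y)$ from above in probability. So $\Xi-\log Z(y)$ is tight under both joint laws in (R2), and (6) gives mutual contiguity.

**Step 4: Proof of (R3).** Let $y^\circ$ be the spectrum of $Y^\circ$. By interlacing, the two eigenvalue counting functions differ by at most two. Hence $\sum_i\psi(y_i)-\sum_i\psi(y_i^\circ)=O(1)$ for any $\psi$ with bounded derivative on $\mathcal I$.

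Taking $\psi(y)=y^kh(y)$ gives $\varepsilon(y^\circ)=O_P(d^{-1/2})$. By (7), $\log Z(y^\circ)$ is bounded below in probability. Taking $\psi=\log h$ and using (6) now shows that $L(y)/L(y^\circ)$ is tight. Since $\mathbb EL(y^\circ)=1$, the variable $L(y^\circ)$ is also tight. Thus $L(y)$ is tight under the planted law, which gives (R3). ∎

### A.2 The covariance model

For $\lambda<1$, under both the null and the planted law, the empirical spectral law converges to $\rho_s$ and the extreme eigenvalues converge to the extreme points of its support [2].

The Gaussian likelihood ratio has the form in Lemma A.1, with $r=1$ and $\Phi(m)=\lambda m_1/(1+s_d\lambda)$. Since $\|Xx\|^2\sim(1+\theta)\chi_n^2$, condition (a) holds with $m_1^*=\lambda-s_d$. Therefore
$$D(y)=\frac{1+\lambda^2-\lambda y}{1+s_d\lambda}.$$
This is positive for $y<\lambda+1/\lambda$. The support of $\rho_s$ lies in $(-\infty,2]$, so (b) holds on a neighborhood of its convex hull. The coupling $X=X^\circ(I+\theta xx^\top)^{1/2}$ gives (c). Finally, $1/D$ is monotone and converges uniformly to $h_{s,\lambda}$ on $\mathcal I$, which gives (R1).

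### A.3 Structured noise and the Wigner model

We use the following standard facts for strongly convex polynomial $V$ [7, 15].

- The density of $\rho_V$ is a positive polynomial times $\sqrt{(e_+-y)(y-e_-)}$ on $[e_-,e_+]$.
- We have $G^2-V'G+P=0$, where $P(w)=\int\frac{V'(w)-V'(y)}{w-y}\rho_V(dy)$.
- The extreme eigenvalues of $W$ converge to $e_\pm$, and $\operatorname{tr}W^k-d\int y^k\,d\rho_V=O_P(1)$ for each $k$.

When $\lambda G(e_+)<1$, the extreme eigenvalues of $Y$ also converge to $e_\pm$ [6]. Condition (c) then holds with $Y^\circ=W$.

By rotation invariance, $x^\top W^kx=\int y^k\,d\rho_V+O_P(d^{-1/2})$. Each $m_k$ is a fixed polynomial in these quantities, so (a) holds. Let
$$G_x(w)=x^\top(w-Y)^{-1}x=\sum_{k\ge0}m_kw^{-k-1}.$$
By the Sherman–Morrison formula, the corresponding series for $m^*$ is $G_*=G/(1-\lambda G)$.

Write $[w^{-1}]$ for the coefficient of $w^{-1}$ in an expansion at infinity. Expanding the logarithm of $\det(w-W)=\det(w-Y)(1+\lambda G_x(w))$ gives
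$$\Phi(m)=\operatorname{tr}V(Y)-\operatorname{tr}V(Y-\lambda xx^\top)=[w^{-1}]\,V'(w)\log(1+\lambda G_x(w)).$$
This is a polynomial in finitely many $m_k$. We differentiate it at $m^*$ and use $(1+\lambda G_*)^{-1}=1-\lambda G$:
$$\begin{aligned}D(y)&=1+\lambda\,[w^{-1}]\,V'(w)(1-\lambda G(w))\Big(G_*(w)-\frac1{w-y}\Big)\\&=1+\lambda\,[w^{-1}](V'G)-\lambda V'(y)+\lambda^2P(y).\end{aligned}$$
The equation for $G$ gives $[w^{-1}](V'G)=0$. On $[e_-,e_+]$ it also gives $V'=2\operatorname{Re}G$ and $P=|G|^2$. Hence $D(y)=|1-\lambda G(y+i0)|^2$ there.

This is positive in the interior, where $\operatorname{Im}G\ne0$. It is positive at the endpoints because $G(e_-)<0$ and $\lambda G(e_+)<1$. Thus (b) holds on a neighborhood of $[e_-,e_+]$, and (R1) follows from convergence of the spectrum.

The Wigner model is the case $V(y)=y^2/2$, where $D(y)=1-\lambda y+\lambda^2$. ∎

## Appendix B: Comparison of the Wigner and covariance profiles

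### B.1 Proof of Corollary 2.5

Majorization implies inclusion of the convex hulls of the supports. For $s\le1$, the support of $\mu_{s,\lambda}$ is $I(s,\lambda)$. The impossibility statement thus follows from Theorem 2.4.

For the other direction we count sign changes, as in [16]. Write $I_1=I(s,\lambda)=[t_-,t_+]$ and $I_2=I(s',\lambda')$. A change of variables shows that $\mu_{s,\lambda}$ has density
$$f_1(t)=\frac{\alpha_1\sqrt{Q_1(t)}}{t^2\ell_1(t)},$$
where
$$\alpha_1=\frac{1-\lambda^2}{2\pi\lambda},\qquad Q_1(t)=(t_+-t)(t-t_-),\qquad\ell_1(t)=(s+\lambda)t-s.$$
The function $\ell_1$ is positive in the interior of $I_1$. Define $f_2,\alpha_2,Q_2,\ell_2$ in the same way from $(s',\lambda')$, with $f_2=0$ outside $I_2$.

Almost everywhere in $I_1$, the difference $f_1-f_2$ has the sign of
$$\Psi=\alpha_1^2Q_1\ell_2^2-\alpha_2^2Q_2\ell_1^2.$$
This polynomial has degree at most four and is positive on $\operatorname{int}I_1\setminus I_2$. It must change sign, since both densities have mass one.

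Suppose it changes sign four times in $\operatorname{int} I_1$. Then all its roots lie in $I_2$, so it is positive outside $I_2$ and its $t^4$ coefficient is positive. If $s+\lambda\ne0$, the root $t_0$ of $\ell_1$ lies outside $\operatorname{int}I_1$, and $\Psi(t_0)=\alpha_1^2Q_1(t_0)\ell_2(t_0)^2\le0$. If $s+\lambda=0$, the $t^4$ coefficient is $-\alpha_1^2(s'+\lambda')^2\le0$. Both cases are contradictions, so the sign pattern is $+,-,+$.

The function $H_{\mu_{s,\lambda}}-H_{\mu_{s',\lambda'}}$ is $C^1$, with second derivative $f_1-f_2$. It vanishes together with its derivative at $t_\pm$, because the masses and means agree. It is strictly convex on the two outer pieces and concave on the middle piece. Hence it is positive on $\operatorname{int}I_1\supset I_2$, and Theorem 2.4 applies. ∎

### B.2 Monotonicity at the threshold

For $s>-1$, put $a=1+s$. As $\lambda\uparrow1$, the function $h_{s,\lambda}$ converges to $h_{s,1}(y)=a/(2-y)$. It is dominated by a multiple of $1/(2-y)$, so the convergence holds in $L^1(\rho_s)$. Let $H_s(t)=\int(h_{s,1}-t)_+\,d\rho_s$.

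The law of $h_{s,1}$ has mean one, and its continuous part has density
$$f_s(t)=\frac{\sqrt{a(4t-a)}}{2\pi t^2(at-s)},\qquad t>a/4.$$
If $s>1$, there is also an atom at $s/a$, and the continuous part has mass $1/s^2$ and first moment $1/s$. The minimum of the support is the strictly increasing function
$$\tau(s)=\begin{cases}(1+s)/4,&s\le1,\\s/(1+s),&s\ge1.\end{cases}$$

**Lemma B.1.** If $-1<s<s'$ and $t\ge\tau(s')$, then $H_s(t)>H_{s'}(t)$.

*Proof.* The function $H_s(t)=1-\int\min(h_{s,1},t)\,d\rho_s$ is continuous in $s$. It therefore suffices to prove that $\zeta(t):=\partial_sH_s(t)<0$ whenever $s\ne1$, $t>\tau(s)$ and $t\ne a/4$.

Define the affine function
$$\ell(t)=\partial_s\int_{a/4}^\infty(r-t)f_s(r)\,dr=\begin{cases}0,&s<1,\\(2t-s)/s^3,&s>1.\end{cases}$$
If $s>1$ and $\tau(s)<t<a/4$, then $\zeta(t)=\ell(t)$. This is negative because $a/4<s/2$.

For $t>a/4$ we have
$$\zeta(t)=\int_t^\infty(r-t)\,\partial_sf_s(r)\,dr,\qquad\zeta''(t)=\partial_sf_s(t)=\frac{f_s(t)\,\Upsilon(t)}{a(4t-a)(at-s)},$$
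where
$$\Upsilon(t)=-2at^2+2(a+1)t-a.$$
The denominator is positive. The density $f_s$ vanishes at $a/4$, while $\partial_sf_s$ is integrable there and is $O(t^{-5/2})$ at infinity. Thus $\ell$ is the tangent line to $\zeta$ at $a/4$.

If $\Upsilon\le0$ on $(a/4,\infty)$, the integral formula gives $\zeta<0$. Otherwise, since $\Upsilon(a/4)=-a(1-s)^2/8<0$, the quadratic has roots $a/4<t_1<t_2$. Its discriminant is $4(2-s^2)$, so $s^2<2$. We treat three ranges.

- On $[t_2,\infty)$, the integral formula gives $\zeta<0$.
- On $(a/4,t_1]$, strict concavity gives $\zeta<\ell$. This suffices when $s<1$. When $1<s<\sqrt2$, we have $\Upsilon(s/2)=(s-1)(2-s^2)/2>0$. Hence $t_1<s/2$, and $\ell<0$ on this range.
- On $[t_1,t_2]$, the function $\zeta$ is convex and negative at both endpoints. ∎

### B.3 Proof of Corollary 2.6

**Part 1.** Let $\nu=\mu_{s',\lambda'}$. The ratio $h_{s',1}/h_{s',\lambda'}$ is increasing in $y$, and both functions have mean one under $\rho_{s'}$. So on every upper half-line, the integral of $h_{s',\lambda'}$ is at most that of $h_{s',1}$. Taking the half-line on which $h_{s',\lambda'}>t$ gives $H_\nu(t)\le H_{s'}(t)$.

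In particular, the convex hull of $\operatorname{supp}\nu$ is a compact subset of $[\tau(s'),\infty)$. By Lemma B.1, $H_s-H_\nu$ has a positive minimum on it. Convergence in $L^1$ implies that $H_{\mu_{s,\lambda}}\to H_s$ uniformly as $\lambda\uparrow1$. Hence $\mu_{s,\lambda}$ strictly majorizes $\nu$ for $\lambda$ close to $1$, and Theorem 2.4 gives the reduction.

**Part 2.** As just shown, $\operatorname{supp}\mu_{s',\lambda'}\subseteq[\tau(s'),\infty)$ for every $\lambda'<1$. As $\lambda\uparrow1$, the minimum of $\operatorname{supp}\mu_{s,\lambda}$ tends to $\tau(s)<\tau(s')$. So for $\lambda$ close to $1$, no $\mu_{s',\lambda'}$ majorizes $\mu_{s,\lambda}$. By Theorem 2.4, there is no reduction. ∎
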